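\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\out}{\rho^{out}}

\title{Gradient Estimation Beyond Lie Algebraic Symmetries:\\ Exact Circuits for All (Even-Hole, Claw)-Free Pauli Ans\"atze}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A(a)$ be a linear combination of $p$ Pauli strings. When the strings generate a dynamical Lie algebra (DLA) of polynomial dimension, the ansatz $e^{iA(a)}$ can be differentiated from copies of its output, without rerunning the dynamics. We show that the same is possible for a large family in which the DLA can be exponential. If the anticommutation graph of the strings has no claw and no even hole, then a fixed sequence of $O(p^2)$ Pauli rotations diagonalizes $A(a)$ exactly for every $a$. Only the angles depend on $a$. These Hamiltonians are known as free fermions in disguise, and such a circuit was recently found for one of them, Fendley's open chain. For any input state and any efficiently block-encoded observable of norm at most one, our circuit gives every partial derivative to error $\epsilon$ from $O(\epsilon^{-4}\log p)$ jointly measured copies. On graphs of bounded degree, $O(\epsilon^{-2}\log p)$ single-copy measurements suffice. The running time is polynomial in the bit length of $a$. Neither half of the graph condition can be dropped: with parameters given in binary, estimating one derivative is PSPACE-hard on claw-free graphs and also on even-hole-free graphs.
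\end{abstract}

\section{Introduction}
Analog devices naturally realize parameterized quantum circuits (PQCs) of the form $U(a)=e^{iA(a)}$, with $A(a)=\sum_j a_jP_j$ and noncommuting Pauli strings $P_j$. A derivative of such a circuit involves the whole trajectory of the evolution. General gradient estimators therefore interrupt or repeat the dynamics \cite{BC}, and their cost grows with the evolution time $\|a\|$.

Heidari, Mozakka and Szpankowski \cite{HMS} showed how symmetry avoids this cost. They write the gradient as a classical linear transformation of Hadamard tests on the output state, one test for each basis element of the DLA. The method is efficient when the DLA has polynomial dimension. For an exponential DLA they give truncated and randomized series, and they raise two questions. What can be done when the DLA is exponential? What lower bounds constrain gradient estimation?

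We address both through the \emph{frustration graph} $G$, which has one vertex per string and an edge for each anticommuting pair. A small DLA controls all products of the gates $e^{i\theta P_j}$. This is more than the ansatz needs, since it uses a single exponential. We show that a single exponential is tractable whenever $G$ is \emph{(even-hole, claw)-free} (ECF), meaning that it has no induced even cycle and no induced $K_{1,3}$.

Fendley \cite{Fen} found a spin chain of this kind whose spectrum is that of free fermions, although no Jordan--Wigner transformation solves it. Elman, Chapman and Flammia \cite{ECF} extended the solution to every ECF graph. Their fermionic modes are in general sums of exponentially many Pauli strings, so the solution does not supply a circuit. Whether the eigenstates can be prepared efficiently was asked in \cite{VP}. It was recently settled for Fendley's open chain \cite{chain}. We settle it for the whole class.

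\subsection{Summary of the Main Results}
We turn any ECF graph into a path by Pauli rotations. A generic rotation multiplies the number of terms. We identify a few moves that do not, and prove that one of them always applies and pushes terms away from a fixed root of the graph. Our contributions are as follows.
\begin{itemize}
\item For every ECF graph, $O(p^2)$ Pauli rotations diagonalize $A(a)$ exactly, without ancillas (Theorem~\ref{thm:diag}). Hence $e^{itA(a)}$ has a circuit whose size does not depend on $t$ or $a$.
\item For independent strings, $A(a)$ can be brought to a combination of independent commuting strings for every $a$ if and only if $G$ is ECF (Theorem~\ref{thm:diag} and Proposition~\ref{prop:conv}).
\item For ECF graphs and block-encoded observables, the gradient is estimated from a number of output copies logarithmic in $p$, in time polynomial in the bit length of $a$ (Theorem~\ref{thm:grad}). Single-copy measurements suffice, at the price of a factor of one plus the maximum degree.
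\item If only claws, or only even holes, are forbidden, the same task is PSPACE-hard (Theorem~\ref{thm:hard}). The hard instances have exponentially large parameters.
\end{itemize}

\subsection{Comparison With Related Methods}
Table~\ref{tab} lists the closest methods whose circuit size is independent of the evolution time.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Method & Generators covered & Size\\
\midrule
Lie algebraic gradient \cite{HMS} & DLA of dimension $d$ & $O(d)$ Hadamard tests\\
Cartan decomposition \cite{Kok} & Pauli DLA of dimension $d$ & $O(d)$ rotations\\
Chain circuit \cite{chain} & Fendley's open chain & $O(p^2)$ rotations\\
Theorem~\ref{thm:diag} & every ECF graph & $O(p^2)$ rotations\\
\bottomrule
\end{tabular}
\caption{For ECF graphs, $d$ can be $2^{\Omega(p)}$ (Example~\ref{ex}).}\label{tab}
\end{table}

\paragraph{Lie algebraic methods:} A polynomial DLA also underlies fixed-depth simulation \cite{Kok} and one of the fast-forwardable classes in \cite{GSS}. That condition and ours are incomparable. For instance, the periodic transverse-field Ising chain has a polynomial DLA and an even hole.

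\paragraph{Free fermions in disguise:} The case of Fendley's chain in Theorem~\ref{thm:diag}, with the same quadratic count, is due to \cite{chain}. General ECF graphs also branch and contain odd cycles and wheels. To our knowledge, no polynomial circuit was known for this class. Chapman, Elman and Mann \cite{CEM} solve claw-free graphs with a simplicial clique, one symmetry sector at a time. Our claw-free hard instances lie in their class, so that form of solvability does not give efficient circuits unless $\mathrm{BQP}=\mathrm{PSPACE}$.

\paragraph{Shadow tomography:} Abbas et al.\ \cite{Abb} reduce gradients to shadow tomography, and Li \cite{Li} gives polynomial-time shadow tomography for observables specified by efficient circuits. Here the obstacle is to find such circuits for the derivative operators. Our estimator combines Theorem~\ref{thm:diag} with the random evolution time of \cite{BC} and the interference step of \cite{Abb}.

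\paragraph{Techniques:} The rotation that merges twins is from \cite{ECF}, and the Majorana description of line graphs is from \cite{CF}. Lemma~\ref{lem:piece} uses Givens band reduction \cite{Sch}. Lemma~\ref{lem:ring} is close to the structure theorem of \cite{CCH}; we prove the form we need. That generic Hamiltonians cannot be fast-forwarded unless $\mathrm{BQP}=\mathrm{PSPACE}$ is shown in \cite{AA}. Theorem~\ref{thm:hard} obtains hardness under restrictions on the graph.

\section{Preliminaries and Model}
\paragraph{Notation.} A Pauli string is a Hermitian element of the $n$-qubit Pauli group, and a Pauli rotation is $e^{i\theta P}$ for a string $P$. Strings are \emph{independent} if no nonempty subset has product proportional to $I$. The norm of an operator is the operator norm.

We write $N(v)$ and $N[v]$ for open and closed neighborhoods. A \emph{hole} is an induced cycle of length at least four, and a \emph{claw} is an induced $K_{1,3}$. A vertex is \emph{simplicial} if its neighbors form a clique. Vertices $u,v$ are \emph{twins} if $N[u]=N[v]$. A \emph{tent} is a triangle $c_1c_2c_3$ together with pairwise nonadjacent vertices $x_1,x_2,x_3$, where $x_i$ is adjacent to $c_i$ and $c_{i+1}$ but not to $c_{i+2}$.

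\subsection{General Framework}
The loss is $\Loss(a)=\tr(O\out)$, where $\out=U(a)\rho U(a)^\dagger$ and $\|O\|\le1$. The estimator receives the strings, the parameters in binary, and copies of $\out$. It also receives a circuit for a unitary $V$ with $\langle0|V|0\rangle=O$, where $|0\rangle$ is a state of ancillas. It makes no further calls to the ansatz.

\subsection{Differential of the Matrix Exponential}
Duhamel's formula gives $\partial U/\partial a_j=i\bar P_jU$, and therefore
\begin{equation}\label{eq:grad}
\frac{\partial\Loss}{\partial a_j}=i\tr\big(\out[O,\bar P_j]\big),\qquad \bar P_j=\int_0^1e^{itA}P_je^{-itA}\,dt .
\end{equation}

\section{Pauli Rotations on the Frustration Graph}
Call a graph \emph{admissible} if it is connected and ECF, has a distinguished simplicial vertex $r$ (the root), and has at most $p$ other vertices. Each $v\ne r$ carries a string $h_v$ and a real coefficient $a_v$. Two strings anticommute exactly when their vertices are adjacent. The root carries no operator.

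A \emph{step} conjugates $\sum_va_vh_v$ by Pauli rotations and writes the result in the same form on a new graph. We keep vertices whose coefficient happens to vanish, so the graphs and strings never depend on $a$. Progress is measured by
\[
\Psi(G)=\sum_{v\ne r}\big(p+1-d(v)\big)\in[0,p^2],
\]
where $d(v)$ is the distance from $r$. Deleting a non-root vertex lowers $\Psi$ if the graph stays connected.

\begin{lemma}\label{lem:moves}
Let $u,v$ be adjacent non-root vertices of an admissible graph $G$.
\begin{enumerate}
\item[(a)] (Merge.) If $u,v$ are twins, one rotation turns $G$ into $G-v$.
\item[(b)] (Turnover.) Suppose $N[v]=N[u]\cup\{w\}$ with $w\notin N[u]\cup\{r\}$. One rotation replaces $v$ by a vertex $w'$ adjacent to $u$, $w$ and $N(w)\setminus\{v\}$. The new graph $G'$ is connected and ECF.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $J=h_uh_v$. Conjugation by $e^{\theta J/2}$ fixes the strings that commute with $J$, and sends any other string $h$ to $\cos\theta\,h+\sin\theta\,Jh$. We have $Jh_u=-h_v$ and $Jh_v=h_u$. Choosing $(\cos\theta,\sin\theta)$ parallel to $(a_u,a_v)$ therefore removes $h_v$.

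In (a), no other term changes. In (b), the only other term that changes is $h_w$, which splits into $h_w$ and $h_{w'}=Jh_w$. The new string has the stated adjacencies, and $G'$ is connected.

Now $G'-w'=G-v$. Also $G'-w\cong G-u$, under $u\mapsto v$ and $w'\mapsto w$. So a claw or even hole of $G'$ would contain both $w$ and $w'$. In $G'$, the closed neighborhoods of these two adjacent vertices differ only in $u$. In a claw or a hole, the closed neighborhoods of adjacent vertices differ in two vertices.
\end{proof}

The third move replaces a whole part of the graph.

\begin{definition}
Let $S$ be a connected set of non-root vertices, and let $Q$ be the set of its vertices with a neighbor outside $S$. We call $S$ a \emph{piece} with \emph{top} $Q$ if $Q$ is a clique whose vertices all have the same set $\partial S$ of outside neighbors. The piece is \emph{trivial} if it induces a path and $Q$ consists of one end of that path. Its $k$th \emph{layer} is the set of its vertices at distance $k-1$ from $Q$.
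\end{definition}

The set of all non-root vertices is a piece, because $r$ is simplicial. We call a piece with $S\neq Q$ \emph{standard} in the three cases below. Each involves the line graph of a graph $\mathcal R$, whose vertices we call nodes. In each case $Q$ is the set of edges at node $0$.
\begin{enumerate}
\item[(S)] $G[S]$ is the line graph of $\mathcal R$, which consists of at least two paths (legs) attached at node $0$.
\item[(C)] $G[S]$ is the line graph of $\mathcal R$, which is an odd cycle through node $0$ with at most one leg at each other node.
\item[(W)] $\mathcal R$ is the cycle $0,1,2,3,4$ with at most one leg, attached at node $2$. The graph $G[S]$ is its line graph plus a \emph{hub} adjacent to exactly the five cycle edges.
\end{enumerate}

\begin{lemma}\label{lem:piece}
A standard piece can be replaced by a trivial piece with the same outside neighbors. The new graph $G'$ is admissible, $\Psi(G')<\Psi(G)$, and the step uses $O(\Psi(G)-\Psi(G'))$ rotations.
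\end{lemma}
\begin{proof}
In all three cases, the layers with at least two vertices form a nonempty initial segment. Let $s$ be the number of vertices in that segment. The remaining vertices form the final part of one leg, which we call the tail, or else consist of the single cycle edge opposite node $0$. Number the nonzero nodes $1,\dots,q$, with the far ends of the tail edges last and in order. At most $s$ nodes precede them, and $q\le|S|$.

\emph{Majorana form.} The boundary of a set of edges is its set of nodes of odd degree. The products of the strings over two edge sets anticommute exactly when the two boundaries share an odd number of nodes. Indeed, this holds for single edges and is bilinear.

For each node $x\ne0$, choose an edge set with boundary $\{0,x\}$. In case (S) it is unique. Otherwise there are two, differing by the odd cycle, and we take the one of odd size. Let $\Gamma_x$ be the corresponding product, with a phase that makes it Hermitian. Define $\Phi$ likewise from the cycle, and put $\Phi=I$ in case (S). The $\Gamma_x$ anticommute pairwise and commute with $\Phi$. The string of an edge $\{0,x\}$ is $\pm\Gamma_x$, and that of any other edge $\{x,y\}$ is $\pm i\Phi\Gamma_x\Gamma_y$. Apart from the hub, the piece thus contributes
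\begin{equation}\label{eq:maj}
\sum_xc_x\Gamma_x+i\Phi\sum_{x<y}M_{xy}\Gamma_x\Gamma_y,
\end{equation}
with $c$ real and $M$ real antisymmetric.

A string of $\partial S$ anticommutes with every $\Gamma_x$ and commutes with $\Phi$. All other outside strings commute with the whole piece. Hence $e^{\theta\Gamma_x\Gamma_y/2}$ fixes all outside terms, and acts on $(c,M)$ as a Givens rotation in the plane $(x,y)$.

\emph{Removing the hub.} In case (W), the hub anticommutes with $\Phi$ and with $\Gamma_1,\dots,\Gamma_4$, since each is an odd product of cycle edges. So rotations among these four nodes fix it. Rotate in the plane $(1,3)$ to cancel $M_{23}$, and then in the plane $(3,4)$ to cancel $c_4$. The entries that remain are $c_1,c_3,M_{12},M_{13},M_{14},M_{34}$ and those of the leg.

The string $i\Phi\Gamma_1\Gamma_3$ anticommutes with the hub. Both anticommute with the other five listed terms, and both commute with the leg and with the outside. They are twins, so one more rotation merges the hub into $M_{13}$.

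\emph{Reduction to a path.} In all cases $c$ is now supported on the first $s$ nodes. Moreover, for $x<y$ we have $M_{xy}=0$ unless $y\le s+1$ or $y=x+1$. At most $s-1$ rotations among the first $s$ nodes concentrate $c$ on node $1$, and they preserve this pattern. The first row of $M$ and the submatrix on nodes $2,\dots,q$ then have the same pattern, shifted by one. Repeating the argument makes $M$ tridiagonal. In total we use at most $s|S|+3$ rotations.

The final strings are $\Gamma_1,\ i\Phi\Gamma_1\Gamma_2,\dots,i\Phi\Gamma_{q-1}\Gamma_q$. They form a path, and only the first is adjacent to $\partial S$. Since some vertex of $Q$ has a neighbor in $S\setminus Q$, claw-freeness makes $\partial S$ a clique. So $G'$ is an induced subgraph of $G$ with a path attached at a simplicial vertex, and it is admissible.

\emph{Potential.} Distances outside the piece do not decrease. List $S$ by layers, and let $\delta_k$ be the layer of the $k$th vertex. Then $k-\delta_k\ge\lfloor\min(k,s)/2\rfloor$. Replacing $S$ by a path on $|S|$ vertices would lower $\Psi$ by at least $\sum_k(k-\delta_k)\ge s(|S|-1)/6$. A shorter path lowers it further.
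\end{proof}

\section{Diagonalization for PQCs with ECF Graphs}
\begin{theorem}\label{thm:diag}
Suppose the frustration graph of $P_1,\dots,P_p$ is ECF. In polynomial time one can compute strings $R_1,\dots,R_K$ with $K=O(p^2)$, and commuting strings $g_1,\dots,g_m$ with $m\le p$, that have the following property. For every $a\in\mathbb R^p$ there are real $\theta_k$ and $\lambda_l$ with
\begin{equation}\label{eq:diag}
WA(a)W^\dagger=\sum_{l=1}^m\lambda_lg_l,\qquad W=e^{i\theta_KR_K}\cdots e^{i\theta_1R_1}.
\end{equation}
If the $P_j$ are independent, so are the $g_l$. For $a$ given in binary, values satisfying \eqref{eq:diag} to error $2^{-b}$ in norm can be computed in time polynomial in $b$ and the input length.
\end{theorem}

We defer the proof to Section~\ref{sec:proof}. The theorem gives
\begin{equation}\label{eq:ff}
e^{itA(a)}=W^\dagger\Big(\prod_le^{it\lambda_lg_l}\Big)W,
\end{equation}
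a product of $O(p^2)$ Pauli rotations for all $t$ and $a$. For independent strings, a Clifford circuit maps the $g_l$ to single-qubit $Z$ operators. A full eigenbasis can then be prepared with polynomially many gates.

\begin{example}\label{ex}
Fendley's chain has $P_j=X_jZ_{j+1}Z_{j+2}$. Two distinct strings anticommute when their indices differ by at most two, and the graph is ECF. The nested commutator along an induced path is a nonzero multiple of the product of its strings. Concatenating the step patterns $(2,2,2)$ and $(1,2,1,2)$ gives $2^{\lfloor(p-1)/6\rfloor}$ induced paths with distinct products. The DLA has at least this dimension.

For an ECF example that is not a chain, take several such chains and make their first strings anticommute pairwise.
\end{example}

The hypothesis of Theorem~\ref{thm:diag} is necessary for a diagonal form of this type. The proof is in Appendix~\ref{app:conv}.

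\begin{proposition}\label{prop:conv}
Suppose the $P_j$ are independent and their graph is not ECF. Then for some $a\in\{0,1\}^p$, the operator $A(a)$ is not unitarily equivalent to any linear combination of independent commuting strings.
\end{proposition}

\section{Efficient Gradient Estimation}
We use the following result of Huang, Kueng and Preskill \cite{HKP}. The expectation values of any $p$ given Pauli strings can be estimated to error $\epsilon$, with probability $1-\delta$, from $O(\epsilon^{-4}\log(p/\delta))$ copies of a state. Their algorithm uses joint measurements and runs in polynomial time.

\begin{theorem}\label{thm:grad}
Suppose the frustration graph is ECF, with maximum degree $\Delta$. With probability $1-\delta$, all $p$ partial derivatives of $\Loss$ can be estimated to error $\epsilon$ from either
\begin{enumerate}
\item[(a)] $O((\Delta+1)\epsilon^{-2}\log(p/\delta))$ copies of $\out$, measured one at a time, or
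\item[(b)] $O(\epsilon^{-4}\log(p/\delta))$ copies of $\out$, measured jointly.
\end{enumerate}
Before measurement, each copy undergoes one controlled call to $V$ and $O(p^2)$ Pauli rotations. The total time is polynomial in $1/\epsilon$, $\log(1/\delta)$ and the input length.
\end{theorem}
\begin{proof}
Process each copy as follows.
\begin{enumerate}
\item Prepare a control qubit in $|+\rangle$ and apply the controlled $V$.
\item Draw $t$ uniformly from $[0,1]$ and apply $e^{-itA(a)}$, using \eqref{eq:ff}.
\end{enumerate}
Let $\sigma$ be the resulting state, averaged over $t$. With $Y$ acting on the control qubit, \eqref{eq:grad} gives
\[
\tr\big(\sigma\,(Y\otimes P_j)\big)=\frac i2\tr\big(\out[O,\bar P_j]\big)=\frac12\frac{\partial\Loss}{\partial a_j}.
\]
Part (b) now follows from \cite{HKP}. For (a), color the graph greedily with $\Delta+1$ colors. The strings $Y\otimes P_j$ in one color class commute. Measure each class on $O(\epsilon^{-2}\log(p/\delta))$ copies, and apply Hoeffding's inequality and a union bound.

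Finally, round $t$ to a grid of spacing $O(\epsilon/(1+\|A\|))$ and satisfy \eqref{eq:diag} to error $O(\epsilon)$. This needs polynomially many bits and changes each expectation by $O(\epsilon)$.
\end{proof}

For bounded degree, the dependence on $p$ and $\epsilon$ in (a) is optimal. In Example~\ref{ex}, take $a=0$ and $O=\prod_{j\equiv1\,(3)}Z_j$. For $j\equiv1\pmod 3$, the derivatives are twice the means of the independent commuting strings $iOP_j$. So the task includes estimating the biases of $\lceil p/3\rceil$ coins, which takes $\Omega(\epsilon^{-2}\log p)$ samples.

\section{Proof of Theorem \ref{thm:diag}}\label{sec:proof}
We first describe an ECF graph around a hole or a tent. The proof of the next lemma is in Appendix~\ref{app:ring}.

\begin{lemma}\label{lem:ring}
Let $G$ be a connected ECF graph containing a hole or a tent. In polynomial time one can find an odd $\ell\ge3$ and a partition of the vertices into nonempty cliques $B_1,\dots,B_\ell$, a possibly empty clique $B_*$, and possibly empty connected sets $D_1,\dots,D_\ell$, with the following properties. Indices are taken modulo $\ell$.
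\begin{enumerate}
\item[(a)] Edges between different $B_i$ join only consecutive ones. Some $c_i\in B_i$ is adjacent to all of $B_{i-1}\cup B_{i+1}$.
\item[(b)] The vertices of $D_i$ with a neighbor outside $D_i$ form a clique $T_i$. The outside neighbors of each of them are exactly $B_i\cup B_{i+1}$.
\item[(c)] Every vertex of $B_*$ is adjacent to all of $\bigcup_iB_i$. If $B_*\ne\emptyset$, then $\ell=5$ and no two consecutive $D_i$ are both nonempty.
\item[(d)] Call $i$ \emph{full} if $B_i\cup B_{i+1}$ is a clique. If $i$ is not full, then $D_i=B_*=\emptyset$, and $i-1$ and $i+1$ are full.
\item[(e)] No vertex of $B_*\cup\bigcup_iB_i$ is simplicial.
\end{enumerate}
\end{lemma}

The main step is to show that one of our moves always makes progress.

\begin{lemma}\label{lem:progress}
Let $G$ be admissible and not a path ending at $r$. In polynomial time one can find a step that produces an admissible graph $G'$ with $\Psi(G')<\Psi(G)$ and uses $O(\Psi(G)-\Psi(G'))$ rotations.
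\end{lemma}
\begin{proof}
If two non-root vertices are twins, merge them. Otherwise, let $S$ be an inclusion-minimal nontrivial piece, with top $Q$. Choose $b\in\partial S$ and put $G_0=G[S\cup\{b\}]$. Then $b$ is simplicial in $G_0$.

All vertices of $\partial S$ have the same neighbors in $S$. So the pieces of $G_0$, rooted at $b$, are pieces of $G$. Likewise, twins and turnovers within $S$ can be read off from $G_0$. We work in $G_0$ from now on.

\medskip\noindent\emph{Case 1: $G_0$ contains a hole or a tent.} Apply Lemma~\ref{lem:ring}.

Suppose some $i$ is not full. By (b) and (d), all vertices of $B_i$ have the same neighbors outside $B_i\cup B_{i+1}$, and the same holds for $B_{i+1}$. The neighborhoods in $B_{i+1}$ of the vertices of $B_i$ are nested, since there is no 4-hole. They are distinct, since there are no twins.

Let $u$ and $v$ have the smallest and second smallest of these neighborhoods. A vertex of $B_{i+1}$ adjacent to $v$ but not to $u$ is adjacent to exactly $B_i\setminus\{u\}$ within $B_i$. As there are no twins, there is exactly one such vertex $w$. Apply the turnover to $u,v,w$. Since $N[c_{i+1}]=N[w]\cup\{u\}$ beforehand, the new vertex $w'$ is a twin of $c_{i+1}$. Merging it gives the connected graph $G-v$. Two rotations have lowered $\Psi$.

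Suppose instead that every $i$ is full. As there are no twins, $B_i=\{c_i\}$ and $|B_*|\le1$. By (e), $b$ lies in some $D_i$. The complement of $D_i$ is a nontrivial piece with top $\{c_i,c_{i+1}\}$, so by minimality it equals $S$. Every other nonempty $D_j$ is a smaller piece, and is therefore trivial. Thus $S$ has type (C) if $B_*=\emptyset$. Otherwise (c) shows that it has type (W), after a reflection if necessary. Apply Lemma~\ref{lem:piece}.

\medskip\noindent\emph{Case 2: $G_0$ has no hole and no tent.} Let $L_0=\{b\}$, and let $L_1=Q,L_2,\dots$ be the layers. Write $\pa(v)$ and $\ch(v)$ for the neighbors of $v$ in the previous and next layers. We use four facts.

\begin{enumerate}
\item[(F1)] \emph{Each $\ch(v)$ is a clique.} Otherwise $v$, a parent and two children form a claw. For $v=b$, use that $Q$ is a clique.

\item[(F2)] \emph{The neighbors in $L_k$ of a connected subset of $L_{>k}$ form a clique. Adjacent vertices in one layer have nested parent sets.} Two nonadjacent such neighbors would be joined by an induced path through $L_{>k}$ and by another through $L_{<k}$, giving a hole. So the parents of two adjacent vertices in one layer form a clique, and incomparable parent sets would give a 4-hole.

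\item[(F3)] \emph{If $u,v$ are adjacent in one layer and $\pa(u)\subsetneq\pa(v)$, then $\ch(v)\subseteq\ch(u)$.} Otherwise there is a claw at $v$.

\item[(F4)] \emph{Each layer is a disjoint union of cliques. Each component of $L_{>k}$ meets $L_{k+1}$ in a clique.} Suppose $u,y,v$ is an induced path in one layer. By (F1), $\pa(u)$ and $\pa(v)$ are disjoint. By (F2), both are contained in $\pa(y)$. Parents $u'$ of $u$ and $v'$ of $v$ are then adjacent, and have a common parent $z$. The triangle $u'v'y$ and the vertices $z,u,v$ form a tent. For the second claim, follow a walk in $L_{>k}$. Its successive visits to $L_{k+1}$ are equal or adjacent by (F2), so they lie in one clique.
\end{enumerate}

Since $S$ is nontrivial, some layer has two vertices with the same parent set: take the first layer of size at least two. Let $L_k$ be the last layer in which this happens. Let $Q'\subseteq L_k$ consist of all vertices with one such parent set. By (F1), $Q'$ is a clique. By (F4), its vertices have the same closed neighborhood within $L_k$. Their child sets are therefore distinct.

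\emph{Case 2a: the child sets in $Q'$ are nested.} Take $u,v\in Q'$ with $\ch(u)\subsetneq\ch(v)$ consecutive in this order. Suppose $w_1,w_2$ are distinct vertices of $\ch(v)\setminus\ch(u)$. By the choice of $k$ they have different parent sets, say $y\in\pa(w_1)\setminus\pa(w_2)$. By (F2) and (F4), $y$ is adjacent to $u$ and $v$.

If $\pa(y)\subsetneq\pa(v)$, then (F3) gives $w_2\in\ch(y)$. If $\pa(y)\supsetneq\pa(u)$, it gives $w_1\in\ch(u)$. Both are false, so $y\in Q'$. But then $\ch(y)$ lies strictly between $\ch(u)$ and $\ch(v)$, a contradiction. Hence $N[v]=N[u]\cup\{w\}$ for a single child $w$.

Apply the turnover. The root stays simplicial, because $w$ is not adjacent to it. Extend the old distance function by $d(w')=d(w)=d(v)+1$. It changes by at most one along each edge of $G'$, so it is a lower bound on the new distances. Since $v$ has been replaced by $w'$, the potential drops by at least one.

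\emph{Case 2b: some $u,v\in Q'$ have incomparable child sets.} Take $w_1\in\ch(u)\setminus\ch(v)$ and $w_2\in\ch(v)\setminus\ch(u)$. They are nonadjacent, since there is no 4-hole. By (F4) they lie in different components of $L_{>k}$. By (F1), no vertex of $L_k$ has children in two components. In particular $\ch(u)\cap\ch(v)=\emptyset$.

Let $y\in L_k\setminus Q'$ be adjacent to $Q'$. If $\pa(y)\subsetneq\pa(u)$, then (F3) makes both $w_1$ and $w_2$ children of $y$, which is impossible. So $\pa(y)\supsetneq\pa(u)$, and $\ch(y)\subseteq\ch(u)\cap\ch(v)=\emptyset$. Together with (F2), this shows that a component of $L_{>k}$ adjacent to $Q'$ has all its $L_k$-neighbors in $Q'$.

Thus $Q'$ and these components form a nontrivial piece. By minimality it is $S$, and $Q'=Q$. Each component of $S\setminus Q$, together with its neighbors in $Q$, is a smaller piece and hence trivial. These pieces are disjoint. So $S$ has type (S), and Lemma~\ref{lem:piece} applies.

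\medskip
Each use of minimality above concerns explicitly constructed smaller pieces. An algorithm can therefore start from the set of all non-root vertices, and restart on a smaller piece whenever one of them is nontrivial. This takes polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:diag}]
Different components commute, and all our rotations are generated by products of strings from one component. So we may assume that $G$ is connected.

\emph{Choosing a root.} We need a \emph{simplicial clique}: a nonempty clique $Q$ such that $N(v)\setminus Q$ is a clique for every $v\in Q$. Its existence is known (see \cite{ECF}), and also follows from Lemma~\ref{lem:ring}. If $G$ has no hole, take a simplicial vertex. Otherwise choose a full index $i$, with $D_i\ne\emptyset$ if possible, and put $Q=B_i\cup B_{i+1}\cup T_i$.

For $v\in T_i$, the set $N(v)\setminus Q$ is a clique by claw-freeness, since it has no neighbor of $c_i$. For $v\in B_i$, it lies in $B_{i-1}\cup T_{i-1}\cup B_*$. By (c) and the choice of $i$, one of $T_{i-1}$ and $B_*$ is empty, so this is a clique. The case $v\in B_{i+1}$ is symmetric. Adding a root adjacent to exactly $Q$ gives an admissible graph.

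\emph{Reducing to a path.} Apply Lemma~\ref{lem:progress} until the graph is a path ending at $r$. Since $\Psi\le p^2$, this takes at most $p^2$ steps and $O(p^2)$ rotations in total.

\emph{Diagonalizing the path.} The remaining Hamiltonian has the form \eqref{eq:maj} with $\Phi=I$ and $q\le p$. The operators $\Gamma_x$ satisfy the same relations as $i\gamma_0\gamma_x$, for Majorana operators $\gamma_0,\dots,\gamma_q$. The Hamiltonian is therefore described by a real antisymmetric matrix of order $q+1$. The rotations generated by $\Gamma_x$ and $i\Gamma_x\Gamma_y$ act on it as the Givens rotations in all coordinate planes.

An element of $SO(q+1)$ brings this matrix to $2\times2$ block-diagonal form. That element is a product of $q(q+1)/2$ Givens rotations in a fixed order. The result is a combination of the commuting strings $\Gamma_1,i\Gamma_2\Gamma_3,i\Gamma_4\Gamma_5,\dots$, which proves \eqref{eq:diag}.

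Each step replaces strings by products whose exponent vectors over $\mathbb F_2$ are linearly independent. Hence independence is preserved.

\emph{Precision.} Each rotation before the last stage is computed from two current coefficients. With polynomially many bits, the rounded rotation maps the current Hamiltonian to the rounded next one up to an exponentially small error in norm. Conjugation preserves norms, so these errors only add. The last stage is a Hermitian eigenvalue problem of order $q+1$, which can be solved to backward error $2^{-b}$ in polynomial time.
\end{proof}

\section{Hardness When Either Condition Is Dropped}
A \emph{split} graph is the union of a clique and an independent set, with arbitrary edges between them. It has no holes. A \emph{co-bipartite} graph is the union of two cliques, again with arbitrary edges between them. It has no claws, and both cliques are simplicial.

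\begin{theorem}\label{thm:hard}
Let the parameters be integers given in binary, let $O$ be a single-qubit $X$, and let $\out$ be a given computational basis state. Estimating a specified partial derivative of $\Loss$ to error $1/2$ is PSPACE-hard when the frustration graph is split. It is also PSPACE-hard when the graph is co-bipartite.
\end{theorem}

Here $\rho=U(a)^\dagger\out U(a)$ is held fixed when differentiating. Copies of this $\out$ are trivial to prepare. So Theorem~\ref{thm:grad} extends neither to all even-hole-free graphs nor to all claw-free graphs, unless $\mathrm{BQP}=\mathrm{PSPACE}$.

\begin{proof}
\emph{Step 1: a hard time average.} Given a reversible circuit $\mathcal F$, a string $z$ and a binary integer $\nu$, it is PSPACE-hard to compute the first bit of $\mathcal F^\nu(z)$ \cite{Ben,Epp}. Add a counter modulo $2\nu$, a flag bit and clean ancillas, all initially zero. Consider the following operation.
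\begin{enumerate}
\item If the counter equals $\nu$, add the first data bit to the flag.
\item Apply $\mathcal F$ if the counter is less than $\nu$, and $\mathcal F^{-1}$ otherwise.
\item Increment the counter.
\end{enumerate}
Write it as a sequence $f_1,\dots,f_T$ of NOT, CNOT and Toffoli gates, with $T\ge3$. The flag is the target of one gate and is never a control. On a cyclic one-hot clock of $T$ qubits, define
\[
H=\frac\tau2\sum_{t\in\mathbb Z_T}(X_tX_{t+1}+Y_tY_{t+1})\otimes f_t .
\]
The initial basis state $\psi$ lies on a cycle of $\kappa\le4\nu T$ basis states. On their span, $H$ is $\tau$ times the adjacency matrix of the cycle. Put
\[
\mu=\int_0^1\langle\psi|e^{itH}Z_{\rm flag}e^{-itH}|\psi\rangle\,dt .
\]

If the answer is $0$, the flag never changes and $\mu=1$. If it is $1$, translation by $\kappa/2$ flips the flag, and so anticommutes with $Z_{\rm flag}$. This translation acts as a scalar on each eigenspace of the cycle. Hence the diagonal blocks of $Z_{\rm flag}$ in the eigenspace decomposition vanish. Distinct eigenvalues differ by $\Omega(\tau/\kappa^2)$, so $|\mu|=O(\kappa^3/\tau)$.

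Choose $\tau$ to be a multiple of $8$, with polynomially many bits, so that $|\mu|\le1/10$ in this case. Then $H=\sum_{j=1}^mc_jR_j$ for Pauli strings $R_j$ and integers $c_j$. We include $R_m=Z_{\rm flag}$, with $c_m=0$. Let $c=\max_j|c_j|$.

\emph{Step 2: changing the graph.} Add $m$ ancilla qubits, and put $\tilde R_j=R_j\otimes Z_j$ and $\tilde H=\sum_jc_j\tilde R_j$. On another register, take pairwise anticommuting strings $\Gamma_1,\dots,\Gamma_m$, with $\Gamma_m$ a product of $Z$ operators. For bits $e_{il}$, define
\[
E_i=\Gamma_i\prod_{l>i}X_l^{e_{il}},\qquad F_j=E_j\tilde R_j,
\]
where $X_l$ acts on the $l$th ancilla.

The $E_i$ anticommute pairwise. The string $E_j$ commutes with $F_j$, and $E_i$ anticommutes with $F_j$ whenever $i>j$. For $i<l$, flipping $e_{il}$ changes whether $F_i$ and $F_l$ commute, and affects no other pair of $F$'s. So we can make the $F_j$ commute pairwise, giving a split graph, or anticommute pairwise, giving a co-bipartite graph. For a large integer $\Lambda$, set
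\[
A=A_0+A_1,\qquad A_0=\sum_i\Lambda^{m+i}E_i,\qquad A_1=\sum_jc_j\Lambda^{m-j}F_j .
\]

We have $A_0=sE$, where $E^2=I$, $s=\Lambda^{2m}(1+O(\Lambda^{-2}))$ and $E=\Gamma_m+O(1/\Lambda)$. Write $A_1=A_++A_-$ with $A_\pm=(A_1\pm EA_1E)/2$. In $\{A_0,A_1\}$, only pairs $(E_i,F_j)$ with $i\le j$ contribute. The pairs with $i=j$ give $2\Lambda^{2m}\tilde H$, and every other coefficient is at most $2c\Lambda^{2m-1}$. Hence
\[
A_+=\frac{\{A_0,A_1\}}{2s}E=\tilde H\,\Gamma_m+O(m^2c/\Lambda).
\]

We remove $A_-$ by a Schrieffer--Wolff rotation. The anti-Hermitian operator $\Sigma=EA_-/(2s)$ satisfies $[\Sigma,A_0]=-A_-$. Therefore
\[
e^\Sigma Ae^{-\Sigma}=A_0+A_++O(\|A_1\|^2/s).
\]
Since $\|A_1\|\le mc\Lambda^{m-1}$, both $\|\Sigma\|$ and this error are $O(m^2c^2/\Lambda)$. Also $A_0$ commutes with $A_+$, and
\[
e^{itA_0}=\cos(ts)+iE\sin(ts)=e^{its\Gamma_m}+O(1/\Lambda).
\]
Thus, for $|t|\le1$,
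\[
e^{itA}=e^{it\Gamma_m(s+\tilde H)}+O(m^2c^2/\Lambda).
\]

Start both new registers in the all-zero state. There $\Gamma_m=1$ and every ancilla $Z_j$ equals $1$, so $\tilde H$ acts as $H$ and $F_m$ acts as $Z_{\rm flag}$. For $\Lambda$ a large multiple of $m^2c^2$, the expectation of $\bar F_m=\int_0^1e^{itA}F_me^{-itA}dt$ is within $1/10$ of $\mu$. All coefficients have polynomially many bits.

\emph{Step 3: the derivative.} The coefficient of $F_m$ is zero. Add one more qubit in $|0\rangle$, replace this generator by $Y\otimes F_m$, and let $O=X$ on that qubit. Neither $A$ nor the graph changes. By \eqref{eq:grad}, the derivative for this generator is $-2\langle\bar F_m\rangle$. It is at most $-1.8$ if the answer is $0$, and at least $-0.4$ if the answer is $1$.
\end{proof}

\section{Concluding Remarks}
A polynomial DLA is not necessary for estimating gradients from output copies in time polynomial in the bit length of the parameters. Every ECF Pauli ansatz is exactly a product of quadratically many Pauli rotations, and its gradient needs only logarithmically many copies. Allowing either arbitrary claws or arbitrary even holes makes the problem PSPACE-hard.

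These results do not classify all tractable families. Some graphs with claws or even holes are easy, including those with a polynomial DLA. A natural next case is that of claw-free graphs without 4-holes, such as Fendley's chain on a long ring. Our estimator also needs a coherent circuit of $O(p^2)$ rotations on each copy. It remains open how shallow that circuit can be.

\appendix
\section{Technical Lemmas and Proofs}
\subsection{Proof of Lemma \ref{lem:ring}}\label{app:ring}
\paragraph{Vertices next to a hole.} Suppose first that $G$ has a hole $C=c_1\cdots c_\ell$. Its length is odd. Let $y\notin C$ have a neighbor on $C$. By claw-freeness, $N(y)\cap C$ has no isolated vertex and no three independent vertices. It is therefore a path on two, three or four vertices, or two separated edges, or all of $C$ with $\ell=5$.

A path on four vertices gives a hole of length $\ell-1$. Two separated edges give two holes whose lengths sum to $\ell+2$. Both cases produce an even hole. So $y$ is a \emph{hat} (two consecutive neighbors), a \emph{clone} (three consecutive neighbors), or a \emph{hub}.

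Let $T_i$ be the set of hats on $c_ic_{i+1}$. Let $B_i$ consist of $c_i$ and the clones centered at $c_i$, and let $B_*$ be the set of hubs. Each $T_i$ is a clique by claw-freeness at $c_i$. Each $B_i$, and also $B_*$, is a clique because there is no 4-hole. By claw-freeness, every neighbor of a clone or hub has a neighbor on $C$, and no hub is adjacent to a hat. Property (e) is clear.

For a clone $y\in B_i$, let $C^y$ be the hole obtained by replacing $c_i$ with $y$. Applying the same classification to $C^y$ shows three things:
\begin{itemize}
\item $y$ is adjacent to all of $B_*\cup T_{i-1}\cup T_i$;
\item $y$ has no neighbor in $B_j$ for $j\ne i,i\pm1$, which gives (a);
\item any other hat adjacent to $y$ lies in $T_{i-2}\cup T_{i+1}$.
\end{itemize}

We can exclude these other hats. By symmetry, suppose $x\in T_1$ is adjacent to $y\in B_3$. Then $y$ is adjacent to every $z\in B_2$, since otherwise $x,z,c_3,y$ is a 4-hole. It is also adjacent to every $z\in B_4$, since otherwise replacing $c_2,c_3,c_4$ by $x,y,c_3,z$ gives a hole of length $\ell+1$. Hence every vertex of $\bigcup_iB_i$ lies on $C^y$ or is a clone for it, and $x$ becomes an additional clone. Replace $C$ by $C^y$ and repeat. After fewer than $|V(G)|$ replacements, the neighbors of each hat in $T_i$ within $B_*\cup\bigcup_jB_j$ are exactly $B_i\cup B_{i+1}$.

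\paragraph{Separation of the hats.} Delete $B_*\cup\bigcup_iB_i$, and suppose that a path joins two different sets $T_i$ and $T_j$. Take a shortest such path over all pairs. Its interior has no hats, and hence no neighbors on $C$. Removing the edges $c_ic_{i+1}$ and $c_jc_{j+1}$ splits $C$ into two arcs whose sizes have different parity. Each arc forms an induced cycle with the path, and one of these cycles is an even hole.

So no such path exists. Let $D_i$ be the component containing $T_i$, or the empty set if $T_i$ is empty. This gives (b). A hub together with hats in $T_{i-1}$ and $T_i$ would form a claw at $c_i$, which gives (c).

\paragraph{Indices that are not full.} Let $y\in B_i$ and $z\in B_{i+1}$ be nonadjacent. If $x\in T_i$, replacing $c_i,c_{i+1}$ by $y,x,z$ gives an even hole. A hub would be the center of a claw with leaves $y,z,c_{i+3}$. So $D_i=B_*=\emptyset$.

Suppose also that $z'\in B_{i+1}$ and $w\in B_{i+2}$ are nonadjacent. By claw-freeness at $c_{i+1}$, every vertex of $B_{i+1}$ is adjacent to $y$ or to $w$. Thus $z'$ is adjacent to $y$, and $z$ is adjacent to $w$. Replacing $c_i,c_{i+1},c_{i+2}$ by $y,z',z,w$ gives an even hole. So $i+1$ is full, and by symmetry so is $i-1$. This proves (d).

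\paragraph{Tents.} Now suppose $G$ has no hole but contains a tent. Put $\ell=3$, $C=c_1c_2c_3$ and $B_*=\emptyset$. Let $T_i$ be the set of vertices outside $C$ whose neighbors on $C$ are exactly $c_i$ and $c_{i+1}$. Each $T_i$ is nonempty, and is a clique by claw-freeness. An edge between different $T_i$ would create a 4-hole. So any choice of $x_i\in T_i$ completes $C$ to a tent.

No vertex $y$ has $c_1$ as its only neighbor on $C$. Otherwise claw-freeness at $c_1$ would make it adjacent to $x_1$ and $x_3$, and $y,x_1,c_2,c_3,x_3$ would be a hole. The same holds for $c_2$ and $c_3$.

Let $y$ be adjacent to all of $C$. By claw-freeness at the $c_i$ and at $y$, it is adjacent to exactly two of $x_1,x_2,x_3$, say $x_2$ and $x_3$. Changing one $x_i$ at a time shows that $y$ is adjacent to all of $T_2\cup T_3$ and to none of $T_1$.

Suppose $z$ is a neighbor of $y$ with no neighbor on $C$. Claw-freeness at $y$ makes $z$ adjacent to $x_2$ and $x_3$, and then $z,x_2,c_3,x_3$ is a hole. So no such $z$ exists. Finally, two vertices adjacent to all of $C$ share a neighbor $x_i$ and the neighbor $c_{i+2}$. They are adjacent, since there is no 4-hole. It follows that $y$ is a twin of $c_3$.

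Let $B_i$ consist of $c_i$ and its twins. Then (a), (c) and (d) hold, and (e) holds because $x_{i-1}$ and $x_i$ are nonadjacent. The separation argument above also applies with $\ell=3$, and gives (b). Holes and tents can be found in polynomial time, so the whole construction is efficient. \qed

\subsection{Proof of Proposition \ref{prop:conv}}\label{app:conv}
A combination of independent commuting strings has eigenvalues $\sum_l\pm\lambda_l$, with all sign patterns equally frequent. Let $E$ and $E-g$ be its two largest distinct eigenvalues. If $E-g$ has larger multiplicity than $E$, then at least two of the $|\lambda_l|$ equal $g/2$. In that case $E-2g$ is also an eigenvalue. We violate this property by setting $a_j=1$ on a claw or an even hole, and $a_j=0$ elsewhere.

For a claw with leaves $h_1,h_2,h_3$, we have $A^2=I+(h_1+h_2+h_3)^2$. By independence, the eigenvalues are $\pm\sqrt{10}$, each with relative multiplicity $1/8$, and $\pm\sqrt2$, each with relative multiplicity $3/8$. The number $E-2g=2\sqrt2-\sqrt{10}$ is not among them.

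For a hole of length $2k$, the product of its strings commutes with each of them. By independence, it splits the space into two sectors of equal dimension. In these sectors, $A$ has the spectrum of a ring of $2k$ Majorana operators with antiperiodic and periodic boundary conditions, respectively. With $x=\pi/(2k)\le\pi/4$, the mode energies are
\[
2\sin((2j+1)x)\quad\text{and}\quad2\sin(2jx),\qquad j=0,\dots,k-1 .
\]
The largest eigenvalues in the two sectors are $E=2/\sin x$ and $2\cot x=E-g$, where $g=2\tan(x/2)$. The second has twice the multiplicity of the first, because of the zero mode. Every other eigenvalue is at most $E-4\sin x$. Since $2g<4\sin x$, the number $E-2g$ is not an eigenvalue. \qed

\end{document}
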